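# On the largest domain of global convergence given by an auxiliary point in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an operator satisfies Kantorovich's conditions at an auxiliary point, with $h=K\beta\eta<1/2$, and that its derivative is $K$-Lipschitz on the ball of radius $1/(K\beta)$ about that point. We ask from which starting points an iterative process that is not given the auxiliary point can be guaranteed to reach the solution it locates. In real Hilbert spaces of dimension at least two, we find the largest such domain among those defined invariantly under isometries. It is convex, contains the solution, and is obtained by intersecting Cayley's half-planes for complex quadratic polynomials. The largest ball in it centered at the auxiliary point has radius $(\sqrt{1+2h}+\sqrt{1-2h})/(2K\beta)$. A third-order process, modified in finitely many steps, converges from the whole domain. In every Banach space, the same process converges from the ball of radius $(\sqrt2-1)(1+\sqrt{1-2h})/(K\beta)$. Over the class of all Banach spaces, no deterministic process that reads the norms through real-valued measurements has a larger radius.

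*MSC:* 47J25, 65H10, 65H20, 65J15

*Keywords:* Global convergence, Auxiliary point, Optimal domain, Third-order iterative process, Newton path

## 1. Introduction

To apply an iterative process to a nonlinear equation $F(x)=0$, we need to know where to start it. Here $F:\Omega\subseteq X\to Y$ is continuously Fréchet differentiable, $X$ and $Y$ are real Banach spaces, and $\Omega$ is open and convex. The contraction principle is the model answer: it names a set, shows that the set contains exactly one solution, and gives an iteration that reaches this solution from every point of the set. That iteration, however, is only linearly convergent. For faster processes, a local result gives a ball of starting points whose center is unknown, and a semilocal result proves existence but covers a single starting point.

Ezquerro and Hernández-Verón [1,2] joined the two kinds of result by imposing conditions at an auxiliary point $\widetilde x$. The data are a Lipschitz constant $K$ for $F'$ and bounds $\beta$ and $\eta$ for $[F'(\widetilde x)]^{-1}$ and $[F'(\widetilde x)]^{-1}F(\widetilde x)$. The conclusion is that a solution $x^*$ exists and that a process whose definition does not involve $\widetilde x$ converges to $x^*$ from a whole ball $B(\widetilde x,R)$. With Magreñán [3], they obtained such a result of restricted global convergence for the third-order family of [4],

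$$
\begin{cases}
y_n=x_n-\Gamma_nF(x_n),\qquad \Gamma_n=[F'(x_n)]^{-1},\\
z_n=x_n+p\,(y_n-x_n),\qquad p\in(0,1],\\
x_{n+1}=y_n-p^{-2}\,\Gamma_n\big((p-1)F(x_n)+F(z_n)\big).
\end{cases}\tag{1}
$$

Put $h=K\beta\eta$. The hypotheses of [3] imply $K\beta R<0.7065-h$. When the center-Lipschitz constant used there equals $K$, they also imply $K\beta R<0.301$ and $h\le1/6$. For Newton's method, the robust Kantorovich theorem of Ferreira and Svaiter [5] covers all $h<1/2$, but its radius $(1-2h)/(4K\beta)$ tends to zero as $h\to1/2$. For $h=0$, the sharp radius of Newton's method is $2/(3K\beta)$ [6,7]. Each of these results concerns one particular method.

Our aim is to find out how much an auxiliary point can guarantee when the process is free to be chosen. We require that the process is not given $\widetilde x$, since otherwise it could simply start there. We assume $h<1/2$ and $B(\widetilde x,1/(K\beta))\subseteq\Omega$, and we write

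$$
R_H(h)=\frac{\sqrt{1+2h}+\sqrt{1-2h}}{2},\qquad R_B(h)=(\sqrt2-1)\big(1+\sqrt{1-2h}\big).
$$

The main result is that, in Hilbert spaces, *the worst equations are the quadratic equations in one complex variable*. The half-planes found by Cayley [8] as basins of Newton's method for these equations define a convex domain $S$. This domain contains $x^*$ and the ball $B(\widetilde x,R_H(h)/(K\beta))$, and a single process converges to $x^*$ from all of $S$, for every $F$ (Theorem 7). If $\dim X\ge2$, no process can guarantee convergence to $x^*$ from any position outside $S$, positions being understood up to isometry (Theorem 8).

In an arbitrary Banach space, the same process converges from $B(\widetilde x,R_B(h)/(K\beta))$. This radius is optimal over the class of all Banach spaces, for deterministic processes that read the norms through real-valued measurements (Theorem 9). Neither radius collapses at Kantorovich's threshold; see Table 1.

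**Table 1.** Values of $K\beta R$.

| | $h=0$ | $h=0.1$ | $h=0.25$ | $h=0.4$ | $h\to1/2$ |
|---|---|---|---|---|---|
| Ball of [5] | 0.25 | 0.2 | 0.125 | 0.05 | 0 |
| $R_B(h)$ | 0.8284 | 0.7847 | 0.7071 | 0.5995 | 0.4142 |
| $R_H(h)$ | 1 | 0.9949 | 0.9659 | 0.8944 | 0.7071 |

The process that attains these domains is (1) with a right-hand side that vanishes after finitely many steps. For $1=\tau_0\ge\tau_1\ge\dots\ge0$, it reads

$$
\begin{cases}
F_n(x)=F(x)-\tau_{n+1}F(x_0),\\
y_n=x_n-\Gamma_nF_n(x_n),\\
z_n=x_n+p\,(y_n-x_n),\\
x_{n+1}=y_n-p^{-2}\,\Gamma_n\big((p-1)F_n(x_n)+F_n(z_n)\big).
\end{cases}\tag{2}
$$

Like (1), it evaluates $F$ twice and $F'$ once per step. It follows the Newton path $F(\xi(\tau))=\tau F(x_0)$, which is a classical device [9,10]. The work lies in deciding exactly when this path must reach $x^*$ and in showing that no other process does better. The closest earlier geometric result is Polyak's convexity principle [11]: in Hilbert spaces, $F$ maps balls about $\widetilde x$ of radius less than $1/(2K\beta)$ onto convex sets. It yields the path when both $x_0$ and $x^*$ lie in such a ball.

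Our main tool, Lemma 2, is a three-point inequality for operators with Lipschitz derivative. Sharp two-point inequalities of this type are due to Wells [12] and Le Gruyer [13]. The idea of estimating along two orthogonal families of segments also appears in the work of Bołbotowski and Bouchitté [14] on optimal grillages.

We write $B(x,\varrho)$ and $\overline{B(x,\varrho)}$ for open and closed balls. Complex square roots are principal values.

## 2. Convergence conditions

We work under the following conditions.

**(C1)** At a point $\widetilde x\in\Omega$, the bounded inverse $\widetilde\Gamma=[F'(\widetilde x)]^{-1}$ exists, $\|\widetilde\Gamma\|\le\beta$ and $\|\widetilde\Gamma F(\widetilde x)\|\le\eta$.

**(C2)** $F'$ is Lipschitz continuous on $\Omega$ with constant $K>0$.

**(C3)** $h=K\beta\eta<1/2$ and $B(\widetilde x,1/(K\beta))\subseteq\Omega$.

The inclusion in (C3) is stronger than the inclusion $B(\widetilde x,R)\subseteq\Omega$ required in [3]. We use it because the Newton path may leave the set of starting points.

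To remove the constants, we define, for $u\in B(0,1)$,

$$
G(u)=K\beta\,\widetilde\Gamma F\Big(\widetilde x+\frac{u}{K\beta}\Big)=u-c+P(u),\qquad c=-K\beta\,\widetilde\Gamma F(\widetilde x).\tag{3}
$$

Thus $c$ is the scaled Newton correction at $\widetilde x$, and $\|c\|\le h$.

We call an operator $Q$, defined on a ball centered at $0$, *admissible* if $Q(0)=0$, $Q'(0)=0$ and $Q'$ is $1$-Lipschitz. The operator $P$ is admissible. Integration along segments shows that every admissible $Q$ satisfies

$$
\|Q(u)-Q(v)\|\le\tfrac12(\|u\|+\|v\|)\,\|u-v\|,\tag{4}
$$

$$
\|Q((1-t)u+tv)-(1-t)Q(u)-tQ(v)\|\le\tfrac12t(1-t)\|u-v\|^2,\qquad t\in[0,1].\tag{5}
$$

In particular, $\|Q(u)\|\le\|u\|^2/2$. By (4) and the Banach lemma, for $u,v\in\overline{B(0,\rho)}$ and $\rho<1$,

$$
\|G(u)-G(v)\|\ge(1-\rho)\|u-v\|,\qquad \|[G'(u)]^{-1}\|\le\frac1{1-\rho}.\tag{6}
$$

Moreover, $u\mapsto c-P(u)$ is a contraction of $\overline{B(0,1-\sqrt{1-2h})}$ into itself. Hence $F(x)=0$ has exactly one solution $x^*$ in $B(\widetilde x,1/(K\beta))$. We call it *the solution located by $\widetilde x$*.

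Next, we define the domain. Let first $c\in\mathbb C$, with $|c|<1/2$. For $|\omega|=1$, the polynomial

$$
q_\omega(z)=z-c+\tfrac12\omega z^2
$$

has the form (3). Its roots are $z_\omega^\pm=(-1\pm s_\omega)/\omega$, where $s_\omega=\sqrt{1+2\omega c}$. The root located by $0$ is $z_\omega^+$, because

$$
|z_\omega^+|=|s_\omega-1|=\frac{2|c|}{|s_\omega+1|}<1.\tag{7}
$$

Its basin under Newton's method is the half-plane of points closer to $z_\omega^+$ than to $z^-_\omega$. We intersect these half-planes:

$$
D(c)=\Big\{a\in\mathbb C:\ \operatorname{Re}\frac{1+\omega a}{\sqrt{1+2\omega c}}>0\ \text{ for all }|\omega|=1\Big\}.\tag{8}
$$

The relation $a\in D(c)$ is preserved when $a$ and $c$ are rotated together or both conjugated. So it depends only on $|a|$, $|c|$ and $\operatorname{Re}(a\bar c)$. For vectors $a,c$ of a real Hilbert space, we therefore define $a\in D(c)$ by applying (8) to any two complex numbers with the same lengths and the same inner product.

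**Lemma 1.** *Let $X$ be a real Hilbert space and $\|c\|<1/2$.*

*(a) The set $D(c)$ is open and convex, and $B(0,R_H(\|c\|))\subseteq D(c)\subseteq B(0,1)$. If $\dim X\ge2$, it contains no larger ball centered at $0$.*

*(b) If $X=\mathbb C$ and $a\notin D(c)$, then $a$ is equidistant from $z_\omega^+$ and $z_\omega^-$ for some $|\omega|=1$.*

*(c) If $\|u\|<1$ and $\|u-c\|\le\|u\|^2/2$, then $u\in D(c)$.*

**Proof.** In the plane, the function $\psi(\omega)=\operatorname{Re}\big((1+\omega a)/s_\omega\big)$ is harmonic near the closed unit disc, and $\psi(0)=1$. Hence it is positive somewhere on the unit circle. If $a\notin D(c)$, it must then vanish somewhere on the circle, which is (b). If $a\in D(c)$, it is positive on the whole disc. Then $-1/a$ is not in the disc, so $|a|<1$.

The planar set $D(c)$ is convex, and it is open because the circle is compact. It is symmetric about a line through $0$ and $c$. In $X$, the set $D(c)$ is obtained by revolving the planar set about this axis, so it is again open and convex.

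The boundary line of the half-plane indexed by $\omega$ lies at distance $\cos(\arg s_\omega)$ from $0$, and $0$ belongs to the half-plane. The maximum of $|\arg s_\omega|$ is $\theta=\frac12\arcsin(2|c|)$, and $\cos\theta=R_H(|c|)$. This proves (a).

For (c), we may work in $\mathbb C$ and assume $u\ne0$. Suppose that $u\notin D(c)$. By (b), there is $|\omega|=1$ such that $v=1+\omega u$ satisfies $v^2=-ks_\omega^2$ with $k>0$. Since $\operatorname{Re}s_\omega^2>0$, we have $\operatorname{Re}v^2<0$.

Put $t=1/v$. Then $|\operatorname{Im}t|>\operatorname{Re}t$, and $\operatorname{Re}t>1/2$ because $|v-1|<1$. Hence $|\operatorname{Im}t|>|1-\operatorname{Re}t|$, that is, $\operatorname{Re}(1-t)^2<0$. On the other hand,

$$
\frac{1+1/k}{(1-t)^2}=\frac{v^2-s_\omega^2}{(\omega u)^2}=1+\frac{2(u-c)}{\omega u^2}
$$

has nonnegative real part. This is a contradiction. ■

## 3. Analysis of global convergence

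We first compare admissible operators with the complex square. We then deduce that the Newton path exists, and finally we show that (2) follows it.

### 3.1. Comparison with complex quadratic polynomials

In the Hilbert space statements of Lemmas 2 and 4, we may assume $\dim X\ge2$. Otherwise, we replace $X$ by $X\oplus\mathbb R$ and compose $Q$ with the projection onto $X$.

**Lemma 2.** *Let $Q$ be admissible on the closed unit ball of a real Hilbert space. If $\|a\|\le\|w\|\le1$, $\langle a,w\rangle\ge0$ and $\tau\in[0,1]$, then*

$$
\|Q(w)-\tau Q(a)\|\le\tfrac12\,|w^2-\tau a^2|,
$$

*where the squares are computed after identifying a plane through $0$, $a$ and $w$ with $\mathbb C$ by a linear isometry.*

**Proof.** The right-hand side does not depend on the isometry. By continuity, we may assume that $a$ and $w$ are independent, $\langle a,w\rangle>0$ and $\tau>0$.

The symmetric operator $w\otimes w-\tau\,a\otimes a$ on the plane has one positive and one negative eigenvalue. In an orthonormal basis of eigenvectors, $w=(w_1,w_2)$ and $a=(a_1,a_2)$ satisfy

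$$
w_1w_2=\tau a_1a_2,\qquad w_1^2>\tau a_1^2,\qquad w_2^2<\tau a_2^2.
$$

We orient the axes so that $w_1>0$ and $a_2>0$. Then $a_1$ and $w_2$ have the same sign, and this sign is positive because $\langle a,w\rangle>0$. Also $w_2<a_2$, so $\|a\|\le\|w\|$ gives $a_1<w_1$. Put

$$
\lambda=\frac{w_1}{a_1}=\frac{\tau a_2}{w_2}>1.
$$

The horizontal segment from $(0,w_2)$ to $w$ and the vertical segment from $(a_1,0)$ to $a$ lie in the unit ball and cross at $(a_1,w_2)$. Define

$$
\begin{aligned}
E_1&=Q(w)-\lambda Q(a_1,w_2)+(\lambda-1)Q(0,w_2),\\
E_2&=\tau Q(a)-\lambda Q(a_1,w_2)+(\lambda-\tau)Q(a_1,0).
\end{aligned}
$$

Applying (5) on the two segments, with $t=1/\lambda$ and $t=\tau/\lambda$, we obtain

$$
2\|E_1\|\le w_1(w_1-a_1),\qquad 2\|E_2\|\le\tau a_2(a_2-w_2).
$$

The value at the crossing point cancels in $E_1-E_2$, and

$$
Q(w)-\tau Q(a)=E_1-E_2-(\lambda-1)Q(0,w_2)+(\lambda-\tau)Q(a_1,0).
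$$

Since $\lambda w_2^2=\tau a_2w_2$ and $\lambda a_1^2=a_1w_1$, it follows that

$$
\begin{aligned}
2\|Q(w)-\tau Q(a)\|&\le w_1(w_1-a_1)+\tau a_2(a_2-w_2)+(\lambda-1)w_2^2+(\lambda-\tau)a_1^2\\
&=w_1^2-w_2^2-\tau(a_1^2-a_2^2).
\end{aligned}
$$

The last expression is $\operatorname{Re}(w^2-\tau a^2)$. ■

**Lemma 3.** *Let $a,c,w\in\mathbb C$, with $|c|<1/2$, $a\in D(c)$ and $|w|=1$. Then, for $\tau\in[0,1]$,*

$$
\tfrac12|w^2-\tau a^2|<|w-\tau a-(1-\tau)c|.
$$

**Proof.** The inequality holds for $a=0$, and $D(c)$ is convex. If it fails somewhere in $D(c)$, there is therefore an $a\in D(c)$ for which both sides are equal. We choose $|\omega|=1$ with $w-\tau a-(1-\tau)c+\frac12\omega(w^2-\tau a^2)=0$. Equivalently,

$$
(1+\omega w)^2=\tau(1+\omega a)^2+(1-\tau)s_\omega^2.\tag{9}
$$

By Lemma 1 and (7), the numbers $1+\omega a$ and $s_\omega$ lie in the disc $|v-1|<1$. By (8), their arguments differ by less than $\pi/2$. The arguments of their squares thus lie in $(-\pi,\pi)$ and differ by less than $\pi$. Hence the segment $I$ joining the two squares avoids $(-\infty,0]$.

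On $\mathbb C\setminus(-\infty,0]$, define

$$
g(re^{i\varphi})=r\,\kappa(\varphi),\qquad \kappa(\varphi)=\frac1{4\cos^2(\varphi/2)},\qquad |\varphi|<\pi.
$$

The Hessian of $g$ has eigenvalues $0$ and $(\kappa+\kappa'')/r>0$, so $g$ is convex on $I$. If $\operatorname{Re}v>0$, then

$$
g(v^2)=\Big(\frac{|v|^2}{2\operatorname{Re}v}\Big)^2.
$$

This is less than $1$ if $|v-1|<1$, and equal to $1$ if $|v-1|=1$. Therefore $g<1$ at both ends of $I$, and so on all of $I$.

By (9), however, $v=1+\omega w$ satisfies $v^2\in I$. Then $v\ne0$ and $|v-1|=1$, so $\operatorname{Re}v>0$ and $g(v^2)=1$. This is a contradiction. ■

### 3.2. The Newton path

We call a pair $(a,c)\in X\times X$ *safe* if $\|c\|<1/2$ and at least one of the following holds:

(i) $X$ is a Hilbert space and $a\in D(c)$;

(ii) $\|a\|<R_B(\|c\|)$.

In both cases $\|a\|<1$.

**Lemma 4.** *Let $Q$ be admissible on the closed unit ball of $X$ and let $(a,c)$ be safe. Then, for $\|w\|=1$ and $\tau\in[0,1]$,*

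$$
\|Q(w)-\tau Q(a)\|<\|w-\tau a-(1-\tau)c\|.
$$

**Proof.** Put $r=\|a\|$ and $m=\tau a+(1-\tau)c$.

*Case (i).* We identify a plane through $0$, $a$ and $c$ with $\mathbb C$, in such a way that $a=r$ and $m=m_1+im_2$ with $m_2\ge0$. Let $w_1+iw_2$ be the orthogonal projection of $w$ onto this plane.

If $w_1\ge0$, put $\widehat w=w_1+i\sqrt{1-w_1^2}$. The pairs $(a,w)$ and $(a,\widehat w)$ have the same lengths and inner product, and $\langle w,m\rangle\le\langle\widehat w,m\rangle$. By Lemmas 2 and 3,

$$
\|Q(w)-\tau Q(a)\|\le\tfrac12|\widehat w^{\,2}-\tau a^2|<|\widehat w-m|\le\|w-m\|.
$$

If $w_1<0$, we use the bound $\|Q(w)-\tau Q(a)\|\le\frac12(1+\tau r^2)$. When $m_1\ge0$, we have $\langle w,m\rangle\le m_2$, and Lemma 3 at the point $i$ gives

$$
\|w-m\|\ge|i-m|>\tfrac12(1+\tau r^2).
$$

When $m_1<0$, we have $\|m\|\le\|m-\tau a\|=(1-\tau)\|c\|$. Since $2(1-\tau)\|c\|+\tau r^2<1$, we obtain again

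$$
\|w-m\|\ge1-(1-\tau)\|c\|>\tfrac12(1+\tau r^2).
$$

*Case (ii).* Put $d=\|w-\tau a\|\ge1-\tau r$ and $\Delta=\sqrt{1-2\|c\|}$. By (4) and (5),

$$
\|Q(w)-\tau Q(a)\|\le\|Q(w)-Q(\tau a)\|+\|Q(\tau a)-\tau Q(a)\|\le\tfrac12d(1+\tau r)+\tfrac12\tau(1-\tau)r^2.
$$

As $\|w-m\|\ge d-(1-\tau)\|c\|$, it follows that

$$
\begin{aligned}
2\big(\|w-m\|-\|Q(w)-\tau Q(a)\|\big)&\ge(1-\tau r)^2-\tau(1-\tau)r^2-(1-\tau)(1-\Delta^2)\\
&=(\sqrt2\,\tau r-\Delta)^2+\tau\big[(1-r)^2-(\sqrt2\,r-\Delta)^2\big].
\end{aligned}
$$

Condition (ii) says that $\sqrt2\,r-\Delta<1-r$. Also $\Delta-\sqrt2\,r\le1-r$, with strict inequality if $r>0$. So the bracket is nonnegative, and the second term is positive if $\tau r>0$. If $\tau r=0$, the first term equals $\Delta^2>0$. ■

From now on, $c$ is given by (3) and $a=K\beta(x_0-\widetilde x)$. If $(a,c)$ is safe, then, by continuity,

$$
(a/\rho,\,c/\rho)\ \text{ is safe for some }\rho\in(0,1).\tag{10}
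$$

**Lemma 5.** *Assume (C1)–(C3) and (10). There is a continuously differentiable curve $\xi:[0,1]\to B(\widetilde x,\rho/(K\beta))$ such that*

$$
F(\xi(\tau))=\tau F(x_0),\qquad \xi(1)=x_0,\qquad \xi(0)=x^*,\qquad \|\xi'(\tau)\|\le\frac{2}{K\beta(1-\rho)}.
$$

**Proof.** The operator $Q(u)=P(\rho u)/\rho$ is admissible on the closed unit ball. Lemma 4, applied to $Q$ and $(a/\rho,c/\rho)$, gives

$$
G(w)-\tau G(a)=w-\tau a-(1-\tau)c+P(w)-\tau P(a)\ne0\qquad\text{if }\|w\|=\rho,\ \tau\in[0,1].
$$

By (6), $G$ is a diffeomorphism of $B(0,\rho)$ onto an open set, and $G(\overline{B(0,\rho)})$ is closed. The set of $\tau\in[0,1]$ with $\tau G(a)\in G(B(0,\rho))$ is therefore both open and closed. It contains $1$, so it is all of $[0,1]$.

We define $\xi(\tau)=\widetilde x+G^{-1}(\tau G(a))/(K\beta)$. The bound on $\xi'$ follows from (6) and $\|G(a)\|\le1+h+\frac12\le2$. ■

### 3.3. Recurrence relations

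For $x\in\Omega$, let

$$
\delta(x)=\min\Big\{\frac1{K\|[F'(x)]^{-1}\|},\ \operatorname{dist}(x,X\setminus\Omega)\Big\},
$$

with $\delta(x)=0$ if $F'(x)$ is not invertible. By (C2) and the Banach lemma, $\delta$ is $1$-Lipschitz. We write $\delta_n=\delta(x_n)$ and consider two rules for (2):

$$
\tau_{n+1}=\max\Big\{0,\ \tau_n-\frac{\delta_n}{10\,\|\Gamma_nF(x_0)\|}\Big\},\tag{11}
$$

$$
\tau_n=\max\{0,\ 1-n/N\}.\tag{12}
$$

In (11), we set $\tau_{n+1}=0$ if $F(x_0)=0$. Rule (11) does not use $\widetilde x$, $\beta$ or $\eta$. Rule (12) uses only a preset integer $N$.

Let $\xi$ be the curve of Lemma 5 and put $e_n=\|x_n-\xi(\tau_n)\|$.

**Lemma 6.** *Under the hypotheses of Lemma 5, suppose that $x_n\in\Omega$, $\delta_n>0$, $e_n\le\delta_n/9$ and*

$$
(\tau_n-\tau_{n+1})\|\Gamma_nF(x_0)\|\le\delta_n/10.\tag{13}
$$

*Then $y_n,z_n,x_{n+1}\in\Omega$, $\delta_{n+1}>0$, and*

$$
e_{n+1}\le\frac{8}{7\delta_n}\|x_n-\xi(\tau_{n+1})\|^2,\qquad e_{n+1}\le\frac{\delta_{n+1}}9.
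$$

**Proof.** For $x\in\Omega$ and $\tau\in[0,1]$, we have

$$
\|\Gamma_nF'(x)-I\|\le\frac{\|x-x_n\|}{\delta_n},\qquad \Gamma_nF'(\xi(\tau))\,\xi'(\tau)=\Gamma_nF(x_0).\tag{14}
$$

Let $\tau$ decrease from $\tau_n$ to $\tau_{n+1}$. As long as $\|\xi(\tau)-x_n\|\le\delta_n/4$, (14) gives $\|\xi'(\tau)\|\le\frac43\|\Gamma_nF(x_0)\|$. Since $\frac19+\frac43\cdot\frac1{10}<\frac14$, the distance $\delta_n/4$ is never reached.

Thus $\xi_+=\xi(\tau_{n+1})$ is a zero of $F_n$ with $e=\|x_n-\xi_+\|\le\delta_n/4$. The usual estimate for a Newton step yields

$$
\|y_n-\xi_+\|\le\frac{e^2}{2\delta_n},\qquad \|y_n-x_n\|\le\frac98e<\delta_n,\tag{15}
$$

so $y_n,z_n\in\Omega$. Next,

$$
(p-1)F_n(x_n)+F_n(z_n)=F(z_n)-F(x_n)-F'(x_n)(z_n-x_n),\tag{16}
$$

and hence $\|x_{n+1}-y_n\|\le\|y_n-x_n\|^2/(2\delta_n)$. Consequently,

$$
e_{n+1}\le\frac{145}{128}\frac{e^2}{\delta_n}\le\frac{8e^2}{7\delta_n}\le\frac{\delta_n}{14}.
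$$

It follows that $\|x_{n+1}-x_n\|\le\frac9{28}\delta_n$. Therefore $x_{n+1}\in\Omega$, $\delta_{n+1}\ge\frac{19}{28}\delta_n$ and $e_{n+1}\le\frac2{19}\delta_{n+1}\le\frac19\delta_{n+1}$. ■

### 3.4. Global convergence

When $X$ is a Hilbert space, we define

$$
S=\widetilde x+\frac1{K\beta}\,D\big(-K\beta\,\widetilde\Gamma F(\widetilde x)\big).
$$

**Theorem 7.** *Assume (C1)–(C3) and let $p\in(0,1]$.*

*(a) If $X$ is a Hilbert space, then $S$ is open and convex, contains $B(\widetilde x,R_H(h)/(K\beta))$, and contains $x^*$ and no other solution. Process (2) with rule (11) is well defined and converges to $x^*$ from every $x_0\in S$.*

*(b) If $X$ is any Banach space, the same process is well defined and converges to $x^*$ from every $x_0\in B(\widetilde x,R_B(h)/(K\beta))$.*

*(c) In either case, let $\rho$ satisfy (10) and let $N\ge25/(1-\rho)^2$ be an integer. Then $\tau_N=0$, so that (2) coincides with (1) from step $N$ on. Rule (12) with this $N$ also gives convergence to $x^*$. The order is at least two. It is at least three if $p=1$ or if $F$ has a Lipschitz second derivative near $x^*$.*

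**Proof.** The point $u=K\beta(x^*-\widetilde x)$ satisfies $\|u-c\|=\|P(u)\|\le\|u\|^2/2$. The functions $R_H$ and $R_B$ are decreasing, and $\|c\|\le h$. The properties of $S$ now follow from Lemma 1. In both (a) and (b), the pair $(a,c)$ is safe, so Lemma 5 applies.

We prove by induction that $\delta_n>0$ and $e_n\le\delta_n/9$. This is clear for $n=0$. Assume it for some $n$. By (6) and (C3), $\delta(\xi(\tau_n))\ge(1-\rho)/(K\beta)$. The Lipschitz property of $\delta$, (14) and Lemma 5 then give

$$
\delta_n\ge\frac9{10}\,\frac{1-\rho}{K\beta},\qquad \|\Gamma_nF(x_0)\|\le\frac{10}9\,\frac2{K\beta(1-\rho)}.\tag{17}
$$

Hence (13) holds whenever $\tau_n-\tau_{n+1}\le(1-\rho)^2/25$, and in particular under rule (12). Rule (11) satisfies (13) by definition. Lemma 6 completes the induction. By (17), rule (11) either gives $\tau_{n+1}=0$ or lowers $\tau_n$ by at least $(1-\rho)^2/25$. So $\tau_N=0$.

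For $n\ge N$, we have $e_n=\|x_n-x^*\|$, and Lemma 6 gives

$$
e_{n+1}\le\frac{8e_n^2}{7\delta_n}\le\frac8{63}e_n.
$$

Together with (17), this proves convergence of order at least two.

If $p=1$, then $x_{n+1}-x^*=\Gamma_n\big(F'(x_n)(y_n-x^*)-F(y_n)+F(x^*)\big)$. By (C2) and (15),

$$
e_{n+1}\le\frac1{\delta_n}\Big(e_n+\tfrac12\|y_n-x^*\|\Big)\|y_n-x^*\|\le\frac{e_n^3}{\delta_n^2}.
$$

If $F''$ is Lipschitz near $x^*$, then $p^{-2}$ times (16) equals $\frac12F''(x_n)(y_n-x_n)^2+O(e_n^3)$ for every $p$. So $x_{n+1}$ differs by $O(e_n^3)$ from the point obtained from $x_n$ with $p=1$. ■

For the balls in (a) and (b), condition (10) holds as soon as $2h<\rho<1$ and $K\beta\|x_0-\widetilde x\|<\rho R(h/\rho)$, with $R=R_H$ or $R=R_B$, respectively. Thus $N$ can be chosen in terms of $h$ and $K\beta\|x_0-\widetilde x\|$ alone, independently of $F$ and of the dimension.

Note also that $x(t)=\xi(e^{-t})$ solves $x'=-[F'(x)]^{-1}F(x)$. The continuous Newton method therefore converges from the same domains.

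## 4. Optimality

We now show that nothing can be added to $S$. Outside $S$, a starting point can occupy the same position with respect to two auxiliary points that locate different solutions.

**Theorem 8.** *Let $X$ be a real Hilbert space with $\dim X\ge2$, let $K,\beta>0$, and let $a,c\in X$ satisfy $\|c\|<1/2$ and $a\notin D(c)$. There are a quadratic operator $F:X\to X$ and points $x_0,\widetilde x_1,\widetilde x_2$ with the following properties.*

*(a) Conditions (C1)–(C3) hold at both $\widetilde x_1$ and $\widetilde x_2$, with constants $K$, $\beta$ and $\eta=\|c\|/(K\beta)$.*

*(b) For $j=1,2$, the vectors $K\beta(x_0-\widetilde x_j)$ and $-K\beta[F'(\widetilde x_j)]^{-1}F(\widetilde x_j)$ are the images of $a$ and $c$ under one linear isometry of $X$.*

*(c) The points $\widetilde x_1$ and $\widetilde x_2$ locate different solutions.*

**Proof.** It suffices to treat $K=\beta=1$, since we can then pass to $x\mapsto F(K\beta x)/(K\beta^2)$. Write $X$ as an orthogonal sum $\mathbb C\oplus X'$ with $a,c\in\mathbb C$. Take $\omega$ from Lemma 1(b) and define

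$$
F(z,x')=(q_\omega(z),x').
$$

Then $F'$ is $1$-Lipschitz.

Let $\sigma$ be the reflection of $\mathbb C$ that exchanges $z_\omega^+$ and $z_\omega^-$. It fixes $a$, and $\sigma(z)-\sigma(z')=\mu\,\overline{(z-z')}$ for some $|\mu|=1$. We take $x_0=a$, $\widetilde x_1=0$ and $\widetilde x_2=\sigma(0)$. We have

$$
q_\omega'(z)=\frac\omega2\,(2z-z_\omega^+-z_\omega^-),\qquad \frac{q_\omega(z)}{q'_\omega(z)}=\frac{(z-z_\omega^+)(z-z_\omega^-)}{2z-z_\omega^+-z_\omega^-}.
$$

Hence $|q_\omega'(\widetilde x_2)|=|q'_\omega(0)|=1$, and the Newton corrections at $\widetilde x_1$ and $\widetilde x_2$ are $c$ and $\mu\bar c$. Also $x_0-\widetilde x_2=\mu\bar a$. This proves (a) and (b).

By (7), $\widetilde x_1$ locates $z_\omega^+$. By symmetry, $\widetilde x_2$ locates $z_\omega^-$. These roots differ because $s_\omega\ne0$. ■

Consider any process that is not given the auxiliary point. It may know all of $F$, the inner product and the constants, and it may do unlimited work. In Theorem 8, it produces one sequence from $x_0$, and this sequence cannot converge to both solutions. So every domain of guaranteed convergence that is defined from $\widetilde x$, $\widetilde\Gamma F(\widetilde x)$, $K$ and $\beta$, invariantly under isometries, is contained in $S$. By Lemma 1(a), the radius $R_H(h)/(K\beta)$ is also optimal.

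For Banach spaces, we must say how a process learns the geometry. A *measuring process* is given $X$ and $Y$ as topological vector spaces, the whole operator $F$, the point $x_0$ and the constants $K,\beta,\eta$. Before each iterate, it may request finitely many real numbers that depend in an arbitrary way on the norms of $X$ and $Y$. Each request and each iterate is determined by the data and the previous answers. This covers processes that use no norms, such as (1), as well as step controls based on norms of vectors or operators, such as (11).

**Theorem 9.** *Let $0\le h<1/2$ and $R>R_B(h)$. For every measuring process, there are Banach spaces $X,Y$, a quadratic operator $F:X\to Y$ satisfying (C1)–(C3) with $K\beta\eta=h$, and a point $x_0\in B(\widetilde x,R/(K\beta))$ from which the process does not converge to $x^*$. If the process makes no measurements, then $X$ and $Y$ can be taken three-dimensional.*

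**Proof.** For $0<\varepsilon\le1/4$, put

$$
K=1+2\varepsilon,\qquad\beta=1,\qquad\eta=h/K,\qquad\Delta=\sqrt{1-2\eta},\qquad r=R_B(\eta).
$$

We fix $\varepsilon$ so small that $Kr<R$. Let $J$ be a set with $0\notin J$, and let $Z=\mathbb R\times\ell_1(J)$, with unit vectors $\mathbf e_0$ and $\mathbf e_i$, $i\in J$. Define $F:Z\to Z$ by

$$
F(s,\zeta)=\Big(s+\Delta,\ \Big(\zeta_i\big(s+\textstyle\sum_k\zeta_k-\frac12\zeta_i\big)\Big)_{i\in J}\Big).
$$

Its constant second derivative $M$ satisfies, for distinct $i,k\in J$,

$$
M(\mathbf e_0,\mathbf e_0)=0,\qquad M(\mathbf e_0,\mathbf e_i)=M(\mathbf e_i,\mathbf e_i)=\mathbf e_i,\qquad M(\mathbf e_i,\mathbf e_k)=\mathbf e_i+\mathbf e_k.
$$

For $j\in J$, put

$$
\widetilde x_j=-\Delta\mathbf e_0+(1+\Delta)\mathbf e_j,\qquad x_j^*=-\Delta\mathbf e_0+2\Delta\mathbf e_j,\qquad f_j=\sqrt2\,\mathbf e_0-(1+\sqrt2)\mathbf e_j.
$$

Then $F(x_j^*)=0$ and $F(\widetilde x_j)=\eta\,\mathbf e_j$. The operator $A_j=F'(\widetilde x_j)$ fixes $\mathbf e_j$ and sends every other $\mathbf e_i$, including $\mathbf e_0$, to $\mathbf e_i+(1+\Delta)\mathbf e_j$. In particular, it is invertible.

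Let $X_j$ be $Z$ with the norm

$$
\Big\|\alpha f_j+\sum_{i\in J}\lambda_i\mathbf e_i\Big\|_j=|\alpha|+|\lambda_j|+\frac1\varepsilon\sum_{i\ne j}|\lambda_i|,
$$

and let $Y_j$ be $Z$ with the norm $\|A_j^{-1}y\|_j$. All these norms are equivalent, and $F:X_j\to Y_j$ satisfies (C1) at $\widetilde x_j$.

Since $\|\cdot\|_j$ is an $\ell_1$-norm, (C2) follows once we bound $T=A_j^{-1}M$ by $K$ on pairs of the unit vectors $f_j$, $\mathbf e_j$ and $\varepsilon\mathbf e_i$, $i\in J\setminus\{j\}$. For $i,k\in J\setminus\{j\}$, we compute

$$
\begin{gathered}
T(f_j,f_j)=T(f_j,\mathbf e_j)=-\mathbf e_j,\qquad T(\mathbf e_j,\mathbf e_j)=\mathbf e_j,\\
T(f_j,\varepsilon\mathbf e_i)=-\varepsilon\mathbf e_i-\varepsilon(\sqrt2-\Delta)\mathbf e_j,\qquad T(\mathbf e_j,\varepsilon\mathbf e_i)=\varepsilon\mathbf e_i-\varepsilon\Delta\mathbf e_j,\\
\|T(\varepsilon\mathbf e_i,\varepsilon\mathbf e_k)\|_j\le2\varepsilon+4\varepsilon^2.
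\end{gathered}
$$

All these values have norm at most $K$, so (C2) and (C3) hold. As $\|x_j^*-\widetilde x_j\|_j=1-\Delta\le2\eta<1/K$, the solution located by $\widetilde x_j$ is $x_j^*$.

Since $(1+\sqrt2)r=1+\Delta$, the point

$$
x_0=\widetilde x_j+rf_j=(\sqrt2\,r-\Delta)\mathbf e_0
$$

does not depend on $j$, and $\|x_0-\widetilde x_j\|_j=r<R/(K\beta)$. Thus the process receives the same data for every $j$, and only the answers to its requests can differ.

Take $J$ of cardinality greater than that of the set of real sequences. Then two indices $j\ne k$ give the same answers, and hence the same iterates. These cannot converge to both $x_j^*$ and $x_k^*$. If there are no requests, a set $J$ with two elements suffices. ■

The general case of this proof uses a nonseparable space. For processes (1) and (2), the obstruction already occurs in the plane. If $J$ has one element, the computation is valid with $K=1$, and $X_j$ is isometric to $\mathbb R^2$ with the maximum norm. Starting at $x_0$, at distance exactly $R_B(h)$ from $\widetilde x_j$, the iterates remain on the line $\mathbb R\mathbf e_0$ as long as they are defined, for every choice of $\tau_n$. This line does not contain $x_j^*$.

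## 5. Uniqueness of solution

Kantorovich's existence and uniqueness radii show that two auxiliary points with the same constants locate the same solution if their distance is less than $2\sqrt{1-2h}/(K\beta)$. This bound tends to zero as $h\to1/2$. In Hilbert spaces, the sharp bound always exceeds $\sqrt2/(K\beta)$.

**Theorem 10.** *Let $X$ be a Hilbert space, and let (C1)–(C3) hold at $\widetilde x_1$ and $\widetilde x_2$ with the same constants. If*

$$
\|\widetilde x_1-\widetilde x_2\|<\frac{\sqrt{1+2h}+\sqrt{1-2h}}{K\beta},
$$

*then both points locate the same solution. If $\dim X\ge2$, the bound is sharp for every $h\in[0,1/2)$. In any Banach space, the conclusion holds with the bound $2R_B(h)/(K\beta)$.*

**Proof.** We start (2) with rule (11) at the midpoint of $\widetilde x_1$ and $\widetilde x_2$. The sequence does not depend on the auxiliary point. By Theorem 7, it converges to both solutions, so they coincide.

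For sharpness, take $\theta\in[0,\pi/4)$ with $\sin2\theta=2h$. Let $F(z)=\frac12(z^2-\cos2\theta)$ on $\mathbb C$, extended by the identity on the orthogonal complement. The points $\pm\cos\theta+i\sin\theta$ satisfy (C1)–(C3) with $K=\beta=1$ and $\eta=h$. They locate the different solutions $\pm\sqrt{\cos2\theta}$, and their distance is $2\cos\theta=2R_H(h)$. ■

**Example 11.** Consider Chandrasekhar's equation [15] in $X=Y=\Omega=C[0,1]$, with

$$
[F(x)](s)=x(s)-1-\frac{\varpi_0}2\,s\,x(s)\int_0^1\frac{x(t)}{s+t}\,dt,
$$

and take $\widetilde x=1$. Since $\sup_s\int_0^1s/(s+t)\,dt=\ln2$, conditions (C1) and (C2) hold with

$$
K=\varpi_0\ln2,\qquad\beta=\frac1{1-K},\qquad\eta=\frac{K\beta}2,
$$

provided that $K<1$. Condition (C3) holds for $0<\varpi_0<1/(2\ln2)=0.7213\ldots$

For $\varpi_0=1/4$, the radius obtained in [3] for process (1) is $1.38785$. Theorem 7(b) gives the radius $3.908\ldots$ for process (2). For $\varpi_0=0.7$, we have $h=0.444\ldots>1/6$, so the result of [3] does not apply with these constants. Theorem 7(b) still gives the radius $0.586\ldots$

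## 6. Particular cases

Two choices of the auxiliary point give a local and a semilocal result, in both cases under (C1)–(C3).

If $\widetilde x=x^*$, then $c=0$ and $D(0)$ is the open unit ball. Process (2) with rule (11) then converges from $B(x^*,1/(K\beta))$ in Hilbert spaces, and from $B(x^*,(2\sqrt2-2)/(K\beta))$ in Banach spaces.

If $\widetilde x=x_0$, then $a=0$, and the pair $(a,c)$ is always safe. Process (2) with rule (11) therefore converges for every $p\in(0,1]$ whenever $h<1/2$. Moreover, its limit is unchanged if $x_0$ is moved by at most $(\sqrt2-1)/(K\beta)$, or by at most $1/(\sqrt2K\beta)$ in a Hilbert space, however close $h$ is to $1/2$.

## 7. Conclusions

Under (C1)–(C3), in real Hilbert spaces of dimension at least two, the largest isometry-invariant domain of global convergence given by an auxiliary point is the convex set $S$ determined by complex quadratic polynomials. As in the contraction principle, $S$ contains exactly one solution, and one process reaches it from every point of $S$. The iterates may leave $S$, and after finitely many steps they are those of the efficient family (1).

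Over the class of all Banach spaces, the largest radius for measuring processes is $R_B(h)/(K\beta)$, and the same process attains it. We have not determined the largest domain for a fixed non-Hilbert norm or for the unmodified family (1), and we have not treated the limiting case $h=1/2$.
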